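\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}

\title[Sharp exponent for field control of the LLB equation]{The Sharp Sobolev Exponent for Field Control of the Stochastic Landau--Lifshitz--Bloch Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Landau--Lifshitz--Bloch equation, relaxed control, blow-up, spin waves, interpolation inequality}

\begin{document}

\begin{abstract}
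We study the stochastic Landau--Lifshitz--Bloch equation on a smooth bounded domain, with a real-valued Wiener process and an applied field $u$ of finite cost $\E\int_0^T|u|_{H^s}^2\,dt$, $0\le s\le1$. In dimension $3$, martingale solutions with paths in $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$ exist for all such fields and all bounded $H^1$ data if $s\ge\sqrt{3/2}-1$. This exponent is sharp. Below it, for any $C^3$ datum and noise coefficient with zero normal derivative, an adapted field of arbitrarily small cost drives the exchange energy to infinity almost surely. In dimension $2$ the corresponding sharp condition is $s>0$. Strictly above these thresholds, weak relaxed optimal controls exist among the solutions satisfying the energy inequality, for coercive lower semicontinuous running costs and weakly lower semicontinuous terminal costs, both non-negative. In the blow-up range we give a noiseless quadratic tracking problem with no relaxed optimal control.
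\end{abstract}

\maketitle

\section{Introduction}

Data are written on a magnetic medium by applying a field, and one would like this field to be cheap. In heat-assisted recording the length of the magnetization is not constant, and the usual model is the Landau--Lifshitz--Bloch (LLB) equation of Garanin \cite{Gar}. Here the field has two effects: it lengthens the magnetization, and it exerts a torque proportional to that length. A field can thus amplify its own action. This work determines how strong a quadratic Sobolev cost must be to keep the amplification in check.

Let $\cO\subset\R^d$, $d=2,3$, be a smooth bounded domain, $W$ a real-valued Wiener process and $h:\cO\to\R^3$ a given function. With the control $u$ and the noise both added to the effective field, the magnetization satisfies
\begin{equation}\label{eq:LLB}
\begin{aligned}
dm&=\bigl[\Delta m+m\times\Delta m-(1+|m|^2)m+m\times u+u\bigr]dt+(m\times h+h)\circ dW,\\
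\partial_\nu m&=0\ \text{on }\partial\cO,\qquad m(0)=m_0.
\end{aligned}
\end{equation}
For $u=0$, solutions in the energy class $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$ were constructed by Le \cite{Le} without noise, and by Brze\'zniak, Goldys and Le \cite{BGL} with noise.

Gokhale and Manna \cite{GM}, using the Young measure method of Brze\'zniak and Serrano \cite{BS}, treat a general control operator $L$ with $|L(m,v)|_{L^2}\le C|m|_{L^2}(1+\kappa(v))$ and a running cost $F\ge c\kappa^4$. Their example \cite[Remark 3.4]{GM} is \eqref{eq:LLB}, with $\kappa(v)=|v|_{H^2}$ and $F=|m|_{H^1}^2+|v|_{L^2}^2$. There is a wide gap between the penalty $|v|_{H^2}^4$ required by their hypothesis and the penalty $|v|_{L^2}^2$ in this example. We ask for which $s$ the penalty $|v|_{H^s}^2$ is enough.

The choice $s=1$ was made by Dunst \textit{et al.} \cite{DMPV} for the stochastic Landau--Lifshitz--Gilbert equation. For \eqref{eq:LLB}, the best result known to us is that of Patnaik and Sakthivel \cite[Theorem 2.1]{PS}. For $h=0$ and $m_0\in H^1$ they obtain solutions in the energy class when $u\in L^2(0,T;L^r)$, with $r>2$ if $d=2$ and $r=3$ if $d=3$. In the Sobolev scale this means $s>0$ and $s\ge\frac12$ respectively. We know of no earlier necessary condition.

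We show that the first restriction cannot be removed. For $d=3$ and bounded initial data, we show that the exact threshold is
\[
s_*=\sqrt{3/2}-1=0.2247\ldots,
\]
the positive root of $2s^2+4s-1=0$, and that solutions exist at $s=s_*$.

The following heuristic explains this number. A field of unit cost can build a magnetization of length $a=R^{s-1/2}$ in a ball of radius $R$. There it can feed the energy $a^2k^{-2s}$ into a spin wave of wave number $k$. The amplitude of the wave cannot exceed $a$, so its energy is also at most $a^2k^2R^3$. Both quantities can be made large exactly when $s<s_*$. The extremal wave is as large as the magnetization that carries it, so the construction has to be nonlinear. The matching upper bound rests on an interpolation inequality for $m\times\Delta m$, Lemma \ref{lem:interp}.

Several tools are borrowed. Pointwise interpolation by maximal functions is due to Ka\l amajska \cite{Ka} and Maz'ya and Shaposhnikova \cite{MS}, and our local length scale resembles the critical radius of Shen \cite{Sh}. Marbach \cite{Ma} proves other interpolation inequalities involving products of derivatives. The cancellation behind our $L^p$ estimate also underlies the $L^\infty$ bound in \cite{LST}. In the examples we remove the noise by the Doss--Sussmann transformation \cite{Do,Su} and read the force off a prescribed trajectory, as is done for fluids in, for instance, \cite{CL}. The trajectory is a localized, damped version of the conical spin waves in \cite{LRT}. Its edge is smoothed on the scale familiar from Thomas--Fermi profiles \cite{DPS}.

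The paper is arranged as follows. Section \ref{sec:prelim} fixes notation and proves the interpolation inequality. Section \ref{sec:relaxed} gives the relaxed equation and the assumptions, and Section \ref{sec:main} states the results. Sections \ref{sec:exist} and \ref{sec:opt} prove the existence of solutions and of optimal controls. Section \ref{sec:blow} contains the counterexamples. Appendix \ref{sec:app} proves a uniqueness lemma used there.

\section{Notations and Preliminaries}\label{sec:prelim}

Function spaces consist of $\R^3$-valued functions on $\cO$ unless stated otherwise, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product. Let $H^2_N=\{m\in H^2:\partial_\nu m=0\}$. For $0\le s\le1$ we use the norm $|v|_{H^s}=|(I-\Delta)^{s/2}v|_{L^2}$, with the Neumann Laplacian. The projection onto its first $K$ eigenfunctions is $\Pi_K$. For a process $M$ we write $M_t^*=\sup_{[0,t]}|M|$.

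A Young measure on a Polish space $\mathbb S$ is a measure on $\mathbb S\times[0,T]$ whose time marginal is Lebesgue measure. These measures form a Polish space $\mathcal Y(\mathbb S)$ under narrow convergence, which here coincides with stable convergence. We use two known results.

\begin{lemma}[\cite{Ba,CRV}]\label{lem:lsc}
Let $F:[0,T]\times\mathbb S\to[0,\infty]$ be Borel and lower semicontinuous in the second variable. Then $\lambda\mapsto\int F\,d\lambda$ is lower semicontinuous on $\mathcal Y(\mathbb S)$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.1]{DGT}}]\label{lem:DGT}
Let $W_n,W$ be Wiener processes on one probability space, each with its own filtration, and let $G_n,G$ be predictable for these filtrations. If $W_n\to W$ in $C([0,T])$ and $G_n\to G$ in $L^2(0,T)$ in probability, then $\int_0^\cdot G_n\,dW_n\to\int_0^\cdot G\,dW$ in $L^2(0,T)$ in probability.
\end{lemma}

\begin{lemma}\label{lem:mart}
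Let $M$ be a continuous local martingale with $M_0=0$, $H\ge0$ a random variable and $0<\theta<1$. Suppose that $0\le X_t\le H+M_t^*$ and $\langle M\rangle_t^{1/2}\le X_t^\theta H^{1-\theta}$ for $t\le T$. Then $\E X_T^\gamma\le C_{\gamma,\theta}\E H^\gamma$ for all $\gamma>0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the minimum of $T$ and the first time at which $|M|=j$. The Burkholder--Davis--Gundy and Young inequalities give $\E(M_\tau^*)^\gamma\le\frac12\E(M_\tau^*)^\gamma+C\E H^\gamma$. Absorb the first term and let $j\to\infty$.
\end{proof}

\begin{lemma}[Interpolation inequality]\label{lem:interp}
Let $0<\sigma<\frac12$. For $u\in H^\sigma$ and $m\in H_N^2$,
\begin{equation}\label{eq:interp}
|\langle u,m\times\Delta m\rangle|\le C|u|_{H^\sigma}|m|_{H^2}^{1-\sigma}
\Bigl(\int_\cO|m|^{2/\sigma}\bigl(|m|^2+|\nabla m|^2\bigr)dx\Bigr)^{\sigma/2}.
\end{equation}
\end{lemma}

\begin{proof}
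\textbf{Step 1: The line.} Let $0\ne f\in H^2(\R;\R^3)$ and $J=f\times f'$. We claim that
\begin{equation}\label{eq:1D}
\iint\frac{|J(x)-J(y)|^2}{|x-y|^{3-2\sigma}}\,dx\,dy\le C\int\bigl(|f''|^2+|f|^{2/\sigma}|f'|^2\bigr)dx.
\end{equation}
Let $G$ be the uncentred maximal function of $|f''|+|f|^{1/\sigma}|f'|$. For each $x$ there is a unique $\ell=\ell(x)>0$ such that
\[
\max_{|y-x|\le\ell}|f(y)|=\ell^{-\sigma}.
\]
The sets $\{\ell<c\}$ are open, so $\ell$ is measurable. Since $J'=f\times f''$,
\begin{equation}\label{eq:near}
|J(x)-J(y)|\le\ell(x)^{-\sigma}|x-y|\,G(x)\qquad\text{if }|x-y|\le\ell(x).
\end{equation}

Next we show that $|f'(x)|\le C\ell G(x)$. If $|f(x)|\ge\ell^{-\sigma}/2$, this follows from $|f|^{1/\sigma}|f'|\le G$. Otherwise choose $y$ with $|y-x|\le\ell$ and $|f(y)|=\ell^{-\sigma}$. Then
\[
\ell G(x)\ge\Bigl|\int_x^y|f|^{1/\sigma}|f'|\Bigr|\ge c\,\ell^{-1-\sigma},
\]
and Taylor's formula on $[x,x+\ell]$ gives $|f'(x)|\le2\ell^{-1-\sigma}+\ell G(x)\le C\ell G(x)$. In both cases
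\begin{equation}\label{eq:far}
|J(x)|\le C\ell(x)^{1-\sigma}G(x).
\end{equation}

By \eqref{eq:near} and symmetry, the pairs with $|x-y|\le\max(\ell(x),\ell(y))$ contribute at most $C\int G^2$ to \eqref{eq:1D}. By \eqref{eq:far}, the other pairs contribute at most
\[
4\int|J(x)|^2\int_{|z|>\ell(x)}|z|^{2\sigma-3}\,dz\,dx\le C\int G^2.
\]
The maximal theorem now gives \eqref{eq:1D}.

\textbf{Step 2: The whole space.} Let $f\in H^2(\R^d;\R^3)$ and $J_i=f\times\partial_if$, so that $f\times\Delta f=\sum_i\partial_iJ_i$. The $H^{-\sigma}(\R^d)$ norm of $\partial_iJ_i$ is at most the $L^2$ norm of $|\xi_i|^{1-\sigma}\widehat{J_i}(\xi)$. The left side of \eqref{eq:1D} is a constant multiple of $|J|^2_{\dot H^{1-\sigma}(\R)}$. Integrating \eqref{eq:1D} over the lines parallel to each axis, we obtain
\[
|f\times\Delta f|_{H^{-\sigma}(\R^d)}\le C\bigl(|\nabla^2f|_{L^2}+\bigl||f|^{1/\sigma}\nabla f\bigr|_{L^2}\bigr).
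\]
Apply this to $cf$ and optimize over $c>0$. The right side is then replaced by $C|\nabla^2f|_{L^2}^{1-\sigma}\bigl||f|^{1/\sigma}\nabla f\bigr|_{L^2}^\sigma$.

\textbf{Step 3: The domain.} Extend $m$ across $\partial\cO$ by even reflection in normal coordinates. The extension is in $H^2$ because $\partial_\nu m=0$. Multiplying by a cut-off gives $f\in H^2(\R^d)$ with $f=m$ on $\cO$, $|f|_{H^2}\le C|m|_{H^2}$ and
\[
\int_{\R^d}|f|^{2/\sigma}|\nabla f|^2\le C\int_\cO|m|^{2/\sigma}(|m|^2+|\nabla m|^2).
\]
Since $\sigma<\frac12$, extension by zero is bounded from $H^\sigma(\cO)$ to $H^\sigma(\R^d)$ \cite[Chapter 1, Theorem 11.4]{LM}. Pairing the extension of $u$ with $f\times\Delta f$ gives \eqref{eq:interp}.
\end{proof}

\section{The Relaxed Equation}\label{sec:relaxed}

Fix $T<\infty$ and $s\in[0,1]$. As in the example of \cite{GM}, the control set is $L^2$. A \emph{relaxed control} is a random Young measure $\lambda(dv,dt)=q_t(dv)\,dt$ on $L^2$, with $q$ progressively measurable and
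\[
\E\int|v|_{H^s}^2\,\lambda(dv,dt)<\infty.
\]
An ordinary control corresponds to $q_t=\delta_{u(t)}$. The control operator $m\times v+v$ is affine in $v$, so $\lambda$ acts through its barycentre $u(t)=\int v\,q_t(dv)$. With $g(m)=m\times h+h$, the relaxed equation in It\^o form is
\begin{equation}\label{eq:rel}
dm=\Bigl[(I+m\times)(\Delta m+u)-(1+|m|^2)m+\tfrac12(m\times h)\times h\Bigr]dt+g(m)\,dW,\qquad m(0)=m_0.
\end{equation}
The data $h$ and $m_0$ are deterministic.

\begin{assumption}[Data for the existence results]\label{as:A}
$h\in W^{2,\infty}$ and $m_0\in H^1$. If $d=3$, then also $m_0\in L^{6+2\sqrt6}$, which holds in particular for bounded $m_0$.
\end{assumption}

\begin{assumption}[Data for the blow-up result]\label{as:B}
$h,m_0\in C^3(\overline\cO)$ and $\partial_\nu h=\partial_\nu m_0=0$ on $\partial\cO$.
\end{assumption}

\begin{assumption}[Cost functional]\label{as:C}\hfill
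\begin{enumerate}
\item $F:[0,T]\times H^1\times L^2\to[0,\infty]$ is Borel, and lower semicontinuous in $(m,v)$.
\item $F(t,m,v)\ge c|v|_{H^s}^2-f_0(t)$ for some $c>0$ and $f_0\in L^1(0,T)$.
\item $\Psi:H^1\to[0,\infty]$ is sequentially weakly lower semicontinuous.
\end{enumerate}
\end{assumption}

\section{Definitions and Statements of the Main Results}\label{sec:main}

\begin{definition}[Solution]\label{def:sol}
A solution is a tuple $\pi=(\Omega,\mathcal F,\mathbb F,\mathbb P,m,\lambda,W)$ consisting of a filtered probability space with the usual conditions, an $\mathbb F$-Wiener process $W$, a relaxed control $\lambda$, and an adapted process $m$ with paths in
\[
C([0,T];L^2)\cap L^\infty(0,T;H^1)\cap L^2(0,T;H_N^2)
\]
that satisfies \eqref{eq:rel} in $L^2$. It is \emph{dissipative} if almost surely, for all $t$,
\begin{equation}\label{eq:EI}
\begin{aligned}
\tfrac12|\nabla m(t)|_{L^2}^2+\int_0^t|\Delta m|_{L^2}^2\le{}&\tfrac12|\nabla m_0|_{L^2}^2+\int_0^t\langle u,m\times\Delta m\rangle+\int_0^t\langle(1+|m|^2)m-u,\Delta m\rangle\\
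&+\int_0^t\Gamma(m)+\int_0^t\langle\nabla m,m\times\nabla h+\nabla h\rangle\,dW,
\end{aligned}
\end{equation}
all integrals being finite. Here $\Gamma(m)=\frac12|\nabla g(m)|_{L^2}^2+\frac12\langle\nabla m,\nabla((m\times h)\times h)\rangle$.
\end{definition}

The drift in \eqref{eq:rel} lies in $L^1(0,T;L^2)$ because $H^2\subset L^\infty$ and $H^1\subset L^6$. Regular solutions satisfy \eqref{eq:EI} with equality, by It\^o's formula. Put
\[
\cN_t^2=\sup_{[0,t]}|m|_{H^1}^2+\int_0^t|m|_{H^2}^2.
\]
The weak martingale solutions of \cite[Definition 4.1]{GM} correspond to solutions with $\E\cN_T^2<\infty$. Our non-existence results therefore apply to them as well.

We distinguish two complementary ranges of $s$:
\begin{align}
&d=3\text{ and }s\ge s_*,\quad\text{or}\quad d=2\text{ and }s>0;\label{eq:good}\\
&d=3\text{ and }s<s_*,\quad\text{or}\quad d=2\text{ and }s=0.\label{eq:bad}
\end{align}

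\begin{theorem}[Existence of a solution]\label{th:exist}
Let \eqref{eq:good} and Assumption \ref{as:A} hold. Given a relaxed control and a Wiener process on a filtered probability space, there is a dissipative solution for which $(\lambda,W)$ has the same law as the given pair. Every dissipative solution satisfies
\begin{equation}\label{eq:moment}
\E\cN_T^\gamma\le C_\gamma\bigl(1+\E|u|_{L^2(0,T;H^s)}^{2\gamma}\bigr),\qquad\gamma>0,
\end{equation}
with $C_\gamma$ independent of the control. In particular, $\E\cN_T^2<\infty$ if $\E\int|v|_{H^s}^4\,d\lambda<\infty$.
\end{theorem}

\begin{theorem}[Blow-up]\label{th:blow}
Let \eqref{eq:bad} and Assumption \ref{as:B} hold. There is a constant $C$ such that for every $T_*\in(0,T]$ there is an ordinary control $u$, adapted to the filtration of $W$, with the following properties.
\begin{enumerate}
\item $\E\int_0^T|u|_{H^s}^2\,dt\le CT_*$.
\item On $[0,T_*)$, equation \eqref{eq:LLB} is satisfied by an adapted process $m$ with continuous paths in $C^3(\overline\cO)$, and
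\[
\lim_{t\uparrow T_*}|\nabla m(t)|_{L^2}=\infty\qquad\text{almost surely}.
\]
\item There is no solution, dissipative or not, whose control and Wiener process have the joint law of $(\delta_{u(t)}\,dt,W)$.
\end{enumerate}
If $h=m_0=0$, then $u$ can be taken deterministic, with arbitrarily small norm in $L^2(0,T;H^s)$.
\end{theorem}

\begin{definition}[Weak relaxed optimal control]
A weak relaxed optimal control is a dissipative solution that minimizes
\[
\mathcal J(\pi)=\E\Bigl[\int F(t,m(t),v)\,\lambda(dv,dt)+\Psi(m(T))\Bigr]
\]
among all dissipative solutions.
\end{definition}

\begin{theorem}[Existence of an optimal control]\label{th:opt}
Let $d=3$ and $s>s_*$, or $d=2$ and $s>0$. Under Assumptions \ref{as:A} and \ref{as:C} there is a weak relaxed optimal control.
\end{theorem}

\begin{theorem}[Non-existence of an optimal control]\label{th:noopt}
Let \eqref{eq:bad} hold and $h=m_0=0$. For each of the following costs, the infimum of $\mathcal J$ over dissipative solutions is $0$, and no solution has cost $0$.
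\begin{enumerate}
\item $F=|v-u_d(t)|_{H^s}^2$ and $\Psi=0$, for a suitable $u_d\in L^2(0,T;H^s)$.
\item $F=|m|_{H^1}^2+|v|_{H^s}^2$ and $\Psi(m)=(1+|m|_{H^1}^2)^{-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first cost satisfies Assumption \ref{as:C}, so the thresholds in Theorem \ref{th:opt} cannot be lowered. We do not know whether that theorem holds for $d=3$ and $s=s_*$.

In the second cost, $\Psi$ is continuous on $H^1$, as allowed in \cite{GM}, but not weakly lower semicontinuous. Taking $s=0$ shows that the running cost of \cite[Remark 3.4]{GM} does not yield an optimal control for every terminal cost allowed there. This does not contradict \cite[Theorem 4.4]{GM}, whose coercivity hypothesis fails for that example.
\end{remark}

\section{Existence of a Solution for the Relaxed Equation}\label{sec:exist}

\noindent\emph{Idea of the proof of Theorem \ref{th:exist}.}
The cross products do not change $|m|$, and this gives a weighted gradient estimate. Together with Lemma \ref{lem:interp} it controls the term $\langle u,m\times\Delta m\rangle$ in \eqref{eq:EI}. We then approximate the control by bounded ones and pass to the limit.

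\medskip
In this section \eqref{eq:good} and Assumption \ref{as:A} hold. Let $\sigma=s_*$ if $d=3$ and $\sigma=s/4$ if $d=2$, and let $p=2+2/\sigma$. For $d=3$ we have $p=6+2\sqrt6$, and the equation $2\sigma^2+4\sigma-1=0$ is equivalent to
\begin{equation}\label{eq:p}
\frac1p=\frac16-\frac\sigma3.
\end{equation}
In both dimensions $m_0\in L^p$. Put
\[
U=|u|_{L^2(0,T;H^\sigma)},\qquad
\Xi^p=\sup_{[0,T]}|m|_{L^p}^p+\int_0^T\!\!\int_\cO|m|^{p-2}(|m|^2+|\nabla m|^2).
\]

\subsection{Uniform Energy Estimates}

\begin{lemma}\label{lem:Lp}
Every solution satisfies $\E\Xi^\gamma\le C_\gamma(1+\E U^\gamma)$ for all $\gamma>0$.
\end{lemma}

\begin{proof}
For $K\ge1$ define
\[
\rho=(1+|m|^2)^{1/2},\quad\omega(\rho)=\Bigl(\frac{\rho}{1+\rho/K}\Bigr)^{p-2},\quad
\varphi(m)=\int_0^\rho r\,\omega(r)\,dr,\quad\psi=\rho\,\omega^{1/2}.
\]
The constants below do not depend on $K$. From $\omega\le\rho^{p-2}$ and $0\le\rho\omega'\le(p-2)\omega$ we get
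\[
\psi^2/p\le\varphi\le\psi^2/2,\qquad\rho\omega\le\psi^{2-2/p},\qquad|\nabla\psi|\le C\omega^{1/2}|\nabla m|.
\]
Moreover $\varphi'(m)=\omega m$, and $\varphi''(m)=\omega I+\rho^{-1}\omega'\,m\otimes m\ge\omega I$ is bounded for fixed $K$. Let
\[
Y=\int_\cO\varphi(m),\qquad\mathcal D=\int_\cO\omega(\rho^2+|\nabla m|^2)\ge c|\psi|_{H^1}^2.
\]

Apply It\^o's formula to $\varphi(m(t,x))$ for almost every $x$ and integrate over $\cO$. The term $m\times(\Delta m+u)$ drops out. We have $\int\omega m\cdot\Delta m\le-\int\omega|\nabla m|^2$ and $-\omega\rho^2|m|^2\le\omega-\omega\rho^2$. The Stratonovich and It\^o corrections add up to $\frac12(\omega|h|^2+\rho^{-1}\omega'(m\cdot h)^2)\le C\omega$. Hence
\[
dY+\mathcal D\,dt\le C\int_\cO(1+|u|)\psi^{2-2/p}\,dx\,dt+dM,\qquad dM=\langle\omega m,h\rangle\,dW,
\]
where $|\langle\omega m,h\rangle|\le CY^{1-1/p}$.

We apply H\"older's inequality to the factors $1+|u|$, $\psi$ and $\psi^{1-2/p}$. For $d=3$ the exponents are $\frac6{3-2\sigma}$, $6$ and $\frac{2p}{p-2}$, which are conjugate by \eqref{eq:p}. For $d=2$ they are $2$, $p$ and $\frac{2p}{p-2}$. By Sobolev's inequality,
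\[
\int_\cO(1+|u|)\psi^{2-2/p}\le C(1+|u|_{H^\sigma})\mathcal D^{1/2}Y^{1/2-1/p}.
\]
The quantity $X_t=\sup_{[0,t]}Y+\int_0^t\mathcal D$ is finite. Young's inequality, used twice, gives
\[
X_t\le C(1+U^p)+CM_t^*,\qquad\langle M\rangle_t^{1/2}\le CX_t^{1-1/p}.
\]
Apply Lemma \ref{lem:mart} and let $K\to\infty$ by monotone convergence.
\end{proof}

Since $p\sigma/2=1+\sigma$, Lemma \ref{lem:interp} and H\"older's inequality in time give, for every $w\in L^2(0,T;H^\sigma)$,
\begin{equation}\label{eq:work}
\int_0^t|\langle w,m\times\Delta m\rangle|\le C|w|_{L^2(0,T;H^\sigma)}\,\cN_t^{1-\sigma}\,\Xi^{1+\sigma}.
\end{equation}

\begin{lemma}\label{lem:H1}
Every dissipative solution satisfies \eqref{eq:moment}.
\end{lemma}

\begin{proof}
We have $\langle(1+|m|^2)m,\Delta m\rangle\le0$, $|\Gamma(m)|\le C(1+|m|_{L^2}|m|_{H^2})$ and $|m|_{L^2}\le C\Xi$. Let $M$ be the stochastic integral in \eqref{eq:EI}. By \eqref{eq:work} and elliptic regularity,
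\[
\cN_t^2\le C\bigl(1+\Xi^2+(U+\Xi)\cN_t+U\cN_t^{1-\sigma}\Xi^{1+\sigma}+M_t^*\bigr).
\]
Young's inequality gives $\cN_t^2\le C(1+U+\Xi)^4+CM_t^*$. Also $\langle M\rangle_t^{1/2}\le C(1+\Xi)\cN_t$. The result follows from Lemmas \ref{lem:mart} and \ref{lem:Lp}.
\end{proof}

\subsection{Compactness and Convergence}

\begin{lemma}\label{lem:comp}
Let $\pi_n$ be dissipative solutions with
\begin{equation}\label{eq:tail}
\sup_n\E\int|v|_{H^s}^2\,d\lambda_n<\infty,\qquad
\lim_{K\to\infty}\sup_n\E\int|(I-\Pi_K)v|_{H^\sigma}^2\,d\lambda_n=0.
\end{equation}
Along a subsequence, there are copies of $(m_n,\lambda_n,W_n)$ that converge almost surely in
\[
\bigl(C([0,T];L^2)\cap L^2(0,T;H^1)\bigr)\times\mathcal Y(L^2)\times C([0,T])
\]
to a dissipative solution $(m,\lambda,W)$. Moreover, almost surely, $m_n(t)\rightharpoonup m(t)$ in $H^1$ for all $t$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Tightness.} By Lemmas \ref{lem:Lp} and \ref{lem:H1}, the variables
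\[
B_n=\cN_T(m_n)+\Xi(m_n)+\int|v|_{H^s}^2\,d\lambda_n
\]
have bounded expectations. Since $|m\times w|_{L^{3/2}}\le C|m|_{H^1}|w|_{L^2}$, the drifts are bounded in probability in $L^2(0,T;(H^1)')$. By stopping and Kolmogorov's criterion, the stochastic integrals are bounded in probability in $C^{1/4}([0,T];L^2)$. The Arzel\`a--Ascoli theorem and interpolation then give tightness of $m_n$ in the stated space. The $\lambda_n$ are tight because balls of $H^s$ are compact in $L^2$.

\textbf{Step 2: Skorohod's theorem.} We apply this theorem to $(m_n,\lambda_n,W_n,B_n)$ and keep the same notation. The copies are dissipative solutions for their natural filtrations, and $\sup_nB_n<\infty$ almost surely. Thus, almost surely, $m_n(t)\rightharpoonup m(t)$ in $H^1$ for all $t$, and
\[
m_n\rightharpoonup m\ \text{in }L^2(0,T;H_N^2),\quad m_n\to m\ \text{in }L^6(0,T;H^1),\quad u_n\rightharpoonup u\ \text{in }L^2(0,T;H^s).
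\]
Here $u$ is the barycentre of $\lambda$, because the second moments of the $\lambda_n$ are bounded.

The increments of $W_n$ after time $t$ are independent of the restriction of $(m_n,\lambda_n,W_n)$ to $[0,t]$, and this property passes to the limit. So $W$ is a Wiener process for the augmented filtration of $(m,\lambda,W)$. The adapted measure $\lambda$ has a progressively measurable disintegration, obtained by differentiating from the left in time. By Fatou's lemma it is a relaxed control.

\textbf{Step 3: The equation.} Test \eqref{eq:rel} with an eigenfunction. The term $m_n\times(\Delta m_n+u_n)$ is the product of a strongly and a weakly convergent sequence. The cubic term converges in $L^2(0,T;L^2)$, and Lemma \ref{lem:DGT} applies to the noise. So the limit is a solution, and $\Xi(m)<\infty$ by Lemma \ref{lem:Lp}.

\textbf{Step 4: The energy inequality.} The same convergences handle all terms on the right of \eqref{eq:EI} except $\int_0^t\langle u_n,m_n\times\Delta m_n\rangle$. Write $u_n=\Pi_Ku_n+(I-\Pi_K)u_n$. By \eqref{eq:work} and \eqref{eq:tail}, the contribution of the second part tends to $0$ in probability as $K\to\infty$, uniformly in $n$ and $t$. The same is true for the limit. The first part contributes
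\[
-\sum_i\int_0^t\langle\partial_i\Pi_Ku_n,m_n\times\partial_im_n\rangle.
\]
For fixed $K$ this converges boundedly in $t$, since $m_n\times\partial_im_n$ converges in $L^2(0,T;L^1)$.

By weak lower semicontinuity, \eqref{eq:EI} holds in the limit for almost every $t$. Its left side is lower semicontinuous in $t$ and its right side is continuous, so it holds for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
First suppose that $\lambda$ is carried by a fixed bounded subset of $\Pi_{K_0}L^2$. Then $u$ is bounded in $L^\infty$, so $|m\times u|_{L^2}\le C|m|_{L^2}$. By It\^o's formula the Faedo--Galerkin approximations satisfy \eqref{eq:EI}, because $\Pi_n$ commutes with $\Delta$ and does not increase $|\nabla\cdot|_{L^2}$. The usual Gronwall argument \cite{BGL,GM} bounds $\E\cN_T^2$ uniformly. The proof of Lemma \ref{lem:comp} applies to these approximations. No bound on $\Xi$ is needed for them, since $(I-\Pi_K)u=0$ for $K\ge K_0$. This gives a dissipative solution.

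For general $\lambda$, let $\lambda_n$ be its image under
\[
v\mapsto\min\bigl(1,n/|\Pi_nv|_{L^2}\bigr)\,\Pi_nv.
\]
Then $\lambda_n\to\lambda$ almost surely. This map increases neither $|v|_{H^s}$ nor $|(I-\Pi_K)v|_{H^\sigma}$, so \eqref{eq:tail} holds by dominated convergence. Lemma \ref{lem:comp}, applied to the solutions just constructed for $(\lambda_n,W)$, gives the required solution. The bound \eqref{eq:moment} is Lemma \ref{lem:H1}.
\end{proof}

\section{Existence of an Optimal Control}\label{sec:opt}

\begin{proof}[Proof of Theorem \ref{th:opt}]
\textbf{Step 1.} Dissipative solutions exist by Theorem \ref{th:exist}. If all of them have infinite cost, there is nothing to prove. Otherwise let $\pi_n$ be a minimizing sequence with bounded costs.

\textbf{Step 2.} Coercivity gives the first condition in \eqref{eq:tail}. The second follows from it because $s>\sigma$. Let $\pi$ be the limit given by Lemma \ref{lem:comp}.

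\textbf{Step 3.} Since $m_n\to m$ in $L^2(0,T;H^1)$ and $\lambda_n\to\lambda$ stably, the measures $\delta_{m_n(t)}\otimes q^n_t\,dt$ converge almost surely to $\delta_{m(t)}\otimes q_t\,dt$ in $\mathcal Y(H^1\times L^2)$. Also $m_n(T)\rightharpoonup m(T)$ in $H^1$. Lemma \ref{lem:lsc}, the assumption on $\Psi$ and Fatou's lemma give $\mathcal J(\pi)\le\liminf_n\mathcal J(\pi_n)$.
\end{proof}

\section{Blow-up and Non-existence of an Optimal Control}\label{sec:blow}

\noindent\emph{Idea of the proof of Theorem \ref{th:blow}.}
Since $I+m\times$ is invertible, we may prescribe the trajectory and compute the field. We construct pulses that are supported in small cylinders, cost little, and end with large energy. Each pulse first builds a long magnetization and then tilts it into a spin wave. We place infinitely many pulses in disjoint balls, all ending at time $T_*$.

\medskip
In this section \eqref{eq:bad} and Assumption \ref{as:B} hold.

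\subsection{The Field of a Given Trajectory}

For $\mu,z\in\R^3$ let
\begin{equation}\label{eq:D}
D(\mu)z=(I+\mu\times)^{-1}z=\frac{z-\mu\times z+(\mu\cdot z)\mu}{1+|\mu|^2}.
\end{equation}
The derivatives of $D$ of order $j$ are bounded by $C_j(1+|\mu|)^{-j}$. Let $Q(t,x)$ be the exponential of the linear map $z\mapsto W(t)\,z\times h(x)$. It is a rotation that fixes $h(x)$, and $|Q(t)|_{C^3}\le C(1+|W(t)|)^3$.

\begin{lemma}\label{lem:invert}
Let $n$ be adapted, with paths in $C^1([0,t'];C^3(\overline\cO))$, and let it vanish at $t=0$ and near $\partial\cO$. Put $\mu=\mu[n]=m_0+Wh+n$ and
\begin{equation}\label{eq:u}
\begin{aligned}
u[n]&=Q\bigl(D(\mu)\partial_tn-\Delta\mu\bigr)+\mathcal L(\mu),\\
\mathcal L(\mu)&=(1+|\mu|^2)Q\mu-2\sum_i\partial_iQ\,\partial_i\mu-(\Delta Q)\mu.
\end{aligned}
\end{equation}
Then $m=Q\mu$ satisfies \eqref{eq:LLB} on $[0,t']$ with the field $u[n]$.
\end{lemma}

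\begin{proof}
By the chain rule, $dm=Q\partial_tn\,dt+(m\times h+h)\circ dW$. Formula \eqref{eq:u} says that
\[
\Delta m+u[n]-(1+|m|^2)m=QD(\mu)\partial_tn=D(m)Q\partial_tn.
\]
Applying $I+m\times$ shows that the drift in \eqref{eq:LLB} equals $Q\partial_tn$. The boundary condition follows from Assumption \ref{as:B}.
\end{proof}

\begin{proposition}[One pulse]\label{prop:pulse}
Let $\mathcal B\Subset\cO$ be a ball and $0<\varepsilon\le T_*$. There is a process $n$ as in Lemma \ref{lem:invert} on $[0,T_*]$, adapted to the filtration of $W$ and supported in $(T_*-\varepsilon,T_*]\times\mathcal B$, such that
\[
\E\bigl|u[n]-u[0]\bigr|_{L^2(0,T_*;H^s)}^2\le\varepsilon^2,\qquad
\bigl|\nabla\mu[n](T_*)\bigr|_{L^2(\mathcal B)}\ge\varepsilon^{-1}-2W_T^*|\nabla h|_{L^2}.
\]
If $h=0$, then $n$ is deterministic.
\end{proposition}

The next two subsections prove this, with the following notation. Let $x_0$ be the centre of $\mathcal B$, and let $R\in(0,1)$ be so small that $3R^2<\varepsilon$ and $B(x_0,5R)\subset\mathcal B$. Put
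\[
t_0=T_*-3R^2,\qquad z_0=m_0+W(t_0)h,\qquad b=(W-W(t_0))h,
\]
\[
\Lambda=1+W_T^*+R^{-1}\sup_{[t_0,T_*]}|W-W(t_0)|.
\]
By Brownian scaling, every moment of $\Lambda$ is bounded uniformly in $R$. We write $f\lesssim f'$ if $f\le C\Lambda^Cf'$, with $C$ independent of the parameters of the pulse. Thus $|Q|_{C^3}+|z_0|_{C^3}\lesssim1$ and $|b|_{C^3}\lesssim R$ on $[t_0,T_*]$, and
\begin{equation}\label{eq:L}
|\mathcal L(\mu)|\lesssim1+|\mu|^3+|\nabla\mu|,\qquad
|\nabla\mathcal L(\mu)|\lesssim1+|\mu|^3+(1+|\mu|^2)|\nabla\mu|+|\nabla^2\mu|.
\end{equation}

All cut-off functions are smooth with values in $[0,1]$. Let $\beta=0$ on $(-\infty,-2]$ and $\beta=1$ on $[-1,\infty)$. Let $\zeta$, defined on $(-\infty,0]\times\R^d$, equal $1$ on $[-2,0]\times B(0,4)$ and have support in $(-3,0]\times B(0,5)$. Set
\[
\zeta_R(t,x)=\zeta\bigl((t-T_*)/R^2,(x-x_0)/R\bigr).
\]
We identify $\R^3$ with $\mathbb C\times\R$, so that $e_3\times(w,z)=(iw,0)$.

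\subsection{The Pulse in Dimension Three}\hfill

\textbf{Step 1: Parameters.} The inequality $2s^2+4s-1<0$ is exactly the condition under which we can choose $\alpha$ with
\begin{equation}\label{eq:alpha}
\frac{2+2s}{1-2s}<\alpha<4+2s.
\end{equation}
For a large integer $N$ put
\[
R=N^{-\alpha},\qquad a=N^{1+s},\qquad k=N/R,\qquad\delta=N^{-2/3}.
\]
Since $s<\frac13$ and $\alpha>2$,
\begin{equation}\label{eq:par}
\delta^{-1}\le N\le a\le\delta^{-2},\qquad aN^{-2}\le\delta,\qquad aR\le1,\qquad a^3\le k^2.
\end{equation}

\textbf{Step 2: The envelope.} Let $(r,\phi,y_3)$ be cylindrical coordinates of $y\in\R^3$. For $\tau\le1$ put
\[
\tau_0(y)=(r-2)^2+y_3^2,\qquad\xi=\tau-\tau_0(y),\qquad c(\tau)=\sqrt{3-\tau}.
\]
The wave will occupy the growing solid torus $\{\xi\ge0\}$, on which $\tau_0\le1$ and $1\le r\le3$. The function
\[
X(\xi,r)=\tfrac12r^6\bigl(1-e^{-2\xi/r^2}\bigr)\qquad\text{satisfies}\qquad X+2r^{-2}\int_0^\xi X\,d\xi'=r^4\xi.
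\]
Let $\eta=0$ on $(-\infty,\frac12]$ and $\eta=1$ on $[1,\infty)$. Let $\chi(y)$ equal $1$ on $\{\tau_0\le1\}$ and have support in $\{\tau_0\le2\}\subset B(0,4)$. Define $A=S=0$ for $\xi<0$, and for $\xi\ge0$ define
\[
A=\eta(\xi/\delta)\sqrt X,\qquad S=A^2+2r^{-2}\int_0^\xi A^2\,d\xi'.
\]
Finally let
\[
Z=\chi\,\bigl(r^4(3-\tau_0)-S\bigr)^{1/2}.
\]

For $\xi\ge0$ we have $S=r^4\xi-E$, where
\[
E=(X-A^2)+2r^{-2}\int_0^\xi(X-A^2)\,d\xi'\ge0.
\]
Therefore
\begin{equation}\label{eq:Z}
Z^2=r^4c^2+E\ge2\qquad\text{on }\{\xi\ge0\}.
\end{equation}
On the rest of the support of $\chi$ the radicand is at least $(2-\sqrt2)^4$. Hence $A$ and $Z$ are smooth bounded functions of $(\tau,y)$, supported away from the axis. For $\tau\le0$ we have $A=0$, and $Z$ depends on neither $\tau$ nor $N$.

We need three properties. First, $\partial_\tau Z^2=-\partial_\xi S$, that is,
\begin{equation}\label{eq:length}
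AA_\tau+ZZ_\tau+r^{-2}A^2=0.
\end{equation}
Second, $X/\xi$ is smooth and positive. So a derivative of order $j\ge1$ in $(\tau,y)$ of $A$ is $O((|\xi|+\delta)^{1/2-j})$, and one of $S$ is $O((|\xi|+\delta)^{1-j})$. By the chain rule,
\begin{equation}\label{eq:der}
|A|\le C|\xi|^{1/2},\qquad|\partial^jA|+|\partial^jZ|\le C_j(|\xi|+\delta)^{1/2-j}\qquad(0\le\tau\le1,\ j\ge1).
\end{equation}
Third, $X-A^2$ vanishes for $\xi\ge\delta$, and for $0\le\xi\le\delta$ it is $O(\delta)$ with bounded first derivatives. Thus $|E|+\delta|\nabla_yE|\le C(\delta\mathbf 1_{\xi\le\delta}+\delta^2)$. By \eqref{eq:Z},
\begin{equation}\label{eq:res}
|c-r^{-2}Z|+\delta\,|\nabla_y(c-r^{-2}Z)|\le C\bigl(\delta\mathbf 1_{\xi\le\delta}+\delta^2\bigr)\qquad\text{on }\{\xi\ge0\}.
\end{equation}
Identity \eqref{eq:length} says that the length of the magnetization decays at the rate imposed by the wave. Estimate \eqref{eq:res} says that the local precession frequency is almost uniform over the torus.

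\textbf{Step 3: The wave.} Let
\[
y=(x-x_0)/R,\qquad\tau=1+k^2(t-T_*),\qquad\vartheta=N\phi-a\int_0^\tau c,
\]
and define
\[
\Phi=(Ae^{i\vartheta},Z),\qquad P=a\,\beta\bigl((t-T_*)/R^2\bigr)\Phi,\qquad n=P-\zeta_Rz_0.
\]
The process $n$ is adapted because it vanishes for $t\le t_0$. The function $P$ is supported in $\mathcal C=[T_*-2R^2,T_*]\times B(x_0,4R)$. On $\mathcal C$ we have $\mu=P+b$ and $\partial_tn=\partial_tP$. So there
\begin{equation}\label{eq:split}
u[n]=Q(I_1+I_2-\Delta b)+\mathcal L(P+b),
\end{equation}
where
\[
I_1=D(P)\partial_tP-\Delta P,\qquad I_2=\bigl(D(P+b)-D(P)\bigr)\partial_tP.
\]
The bounds on the derivatives of $D$ give
\begin{equation}\label{eq:Dpert}
|D(P+b)-D(P)|\lesssim\frac R{1+|P|},\qquad
\bigl|\nabla\bigl(D(P+b)-D(P)\bigr)\bigr|\lesssim\frac R{1+|P|}+\frac{R|\nabla P|}{(1+|P|)^2}.
\end{equation}

Let $w=u[n]-u[0]$. It is $C^1$ in $x$ and supported in $[t_0,T_*]\times B(x_0,5R)$. We have $|u[0]|_{C^1}\lesssim1$. Since $P=0$ outside $\mathcal C$, formula \eqref{eq:u} gives
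\begin{equation}\label{eq:out}
|w|+R|\nabla w|\lesssim R^{-2}\qquad\text{outside }\mathcal C.
\end{equation}

\textbf{Step 4: The cost before $t_1=T_*-k^{-2}$.} For $t\le t_1$ the vector $P$ is parallel to $e_3$, so $I_1=\partial_tP-\Delta P$. Also $|\nabla^jP|+R^2|\nabla^j\partial_tP|\le C_jaR^{-j}$. From \eqref{eq:L}, \eqref{eq:split}--\eqref{eq:out} and $aR\le1$ we get $|w|+R|\nabla w|\lesssim aR^{-2}$. The support of $w$ has measure $O(R^5)$. Interpolation between $L^2$ and $H^1$ yields
\begin{equation}\label{eq:cost1}
|w|_{L^2(0,t_1;H^s)}\lesssim aR^{1/2-s}.
\end{equation}

\textbf{Step 5: The cost after $t_1$.} Now $0\le\tau\le1$ and $P=a\Phi$. Let $\Theta=(|\xi|+\delta)^{-1/2}$, which is bounded below for $|y|\le5$.

\emph{Calculation for $I_1$.} Put
\[
\Phi^\perp=(Ae^{i\vartheta},0),\qquad\Phi'=(A_\tau e^{i\vartheta},Z_\tau),\qquad\mathcal R=(e^{i\vartheta}\Delta_yA,\Delta_yZ).
\]
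Since $A$ does not depend on $\phi$,
\[
\partial_tP=ak^2(\Phi'+ac\,\Phi\times e_3),\qquad\Delta P=ak^2(-r^{-2}\Phi^\perp+N^{-2}\mathcal R).
\]
Using $\Phi\times\Phi^\perp=-Z\,\Phi\times e_3$, we obtain
\[
I_1=k^2\bigl(aD(a\Phi)V-aN^{-2}\mathcal R\bigr),\qquad
V=\Phi'+r^{-2}\Phi^\perp+a(c-r^{-2}Z)\,\Phi\times e_3.
\]
By \eqref{eq:length}, $V\cdot\Phi=0$. Hence \eqref{eq:D} gives
\[
aD(a\Phi)V=\frac{a^{-1}V-\Phi\times V}{a^{-2}+|\Phi|^2}.
\]
This is where the field gains the factor $a$. The vector $V$ vanishes unless $\xi\ge0$, and there $1\le|\Phi|\le C$ and $|\nabla_y\Phi|\le CN$.

By \eqref{eq:der}, the first two terms of $V$ are $O(\Theta)$. By \eqref{eq:res} and $a\le\delta^{-2}$, the third is at most
\[
C\delta^{-2}(\delta\mathbf 1_{\xi\le\delta}+\delta^2)(\xi+\delta)^{1/2}\le C\Theta.
\]
Also $aN^{-2}|\mathcal R|\le C\delta(|\xi|+\delta)^{-3/2}\le C\Theta$. A derivative in $y$ multiplies each of these bounds by at most $C\max(N,\delta^{-1})=CN$. Therefore
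\[
|I_1|+k^{-1}|\nabla I_1|\le Ck^2\Theta.
\]

\emph{Calculation for the other terms.} By \eqref{eq:par} and \eqref{eq:der},
\[
|\nabla^jP|\le Cak^j\quad(j\le2),\qquad|\partial_tP|+k^{-1}|\nabla\partial_tP|\le Ca^2k^2.
\]
Moreover $|P|\ge a$ on the support of $\partial_tP$. So \eqref{eq:Dpert} gives $|I_2|+k^{-1}|\nabla I_2|\lesssim Rak^2\le k^2$. By \eqref{eq:L},
\[
|\mathcal L(P+b)|+k^{-1}|\nabla\mathcal L(P+b)|\lesssim a^3+ak\lesssim k^2.
\]

Together with \eqref{eq:out}, this shows that $|w|+k^{-1}|\nabla w|\lesssim k^2\Theta$. We have $dx\,dt=R^3k^{-2}\,dy\,d\tau$ and $\int_0^1\Theta^2\,d\tau\le C\log N$ for each $y$. Interpolation gives
\begin{equation}\label{eq:cost2}
|w|_{L^2(t_1,T_*;H^s)}\lesssim k^{1+s}R^{3/2}\sqrt{\log N}=N^{1+s}R^{1/2-s}\sqrt{\log N}.
\end{equation}

\textbf{Step 6: Conclusion.} By \eqref{eq:cost1}, \eqref{eq:cost2} and the first inequality in \eqref{eq:alpha},
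\[
\E|w|_{L^2(0,T_*;H^s)}^2\le CN^{2+2s-\alpha(1-2s)}\log N\longrightarrow0.
\]
At $\tau=1$ and for large $N$, $A$ is bounded below on $\{\tau_0\le\frac12\}$. The derivative of $P$ in the angular direction has length $akA/r$. By the second inequality in \eqref{eq:alpha},
\[
|\nabla P(T_*)|_{L^2}^2\ge C^{-1}a^2k^2R^3=C^{-1}N^{4+2s-\alpha}\longrightarrow\infty.
\]
Since $\mu=P+b$ on $\mathcal C$, Proposition \ref{prop:pulse} follows for $d=3$. \qed

\subsection{The Pulse in Dimension Two}

Here $s=0$. For a large integer $a$, let $R=a^{-2}$ and $J=a^3$. We use the logarithmic cut-off
\[
\bar\zeta=\frac1J\sum_{j=0}^{J-1}\zeta_{2^{-j}R}.
\]
The derivatives of the summands have disjoint supports. By scaling, the space-time $L^2$ norms of $\partial_t\bar\zeta$, $\nabla\bar\zeta$ and $\nabla^2\bar\zeta$ are therefore $O(J^{-1/2})$.

Put $n'=\bar\zeta\,(ae_3-z_0)$. By \eqref{eq:u},
\[
|u[n']-u[0]|\lesssim a\bigl(|\partial_t\bar\zeta|+|\nabla\bar\zeta|+|\nabla^2\bar\zeta|\bigr)+a^3,
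\]
and the left side is supported in a set of measure $O(R^4)$. Hence
\begin{equation}\label{eq:2d}
|u[n']-u[0]|_{L^2(0,T_*;L^2)}\lesssim aJ^{-1/2}+a^3R^2\lesssim a^{-1/2}.
\end{equation}

Choose a real $\psi\in C_c^\infty(B(x_0,2^{-J}R))$ with $|\psi|_{L^2}=1$. For large $k$ put $n=n'+n''$, where
\[
n''=\frac{\sqrt a}{k}\,\beta\bigl(k^2(t-T_*)\bigr)\psi(x)\,(e^{i\vartheta},0),\qquad\vartheta=kx_1-ak^2t.
\]
On the support of $n''$ we have $\bar\zeta=1$, $\partial_tn'=0$ and $\mu[n]=ae_3+b+n''$. Below, $C_a$ denotes constants independent of $k$. On horizontal vectors $D(ae_3)$ is multiplication by $(1+ia)^{-1}$. Thus
\[
D(ae_3)\partial_tn''-\Delta n''=\sqrt a\,k\psi\Bigl(\frac{\beta'+\beta}{1+ia}\,e^{i\vartheta},0\Bigr)+O(C_a).
\]
Since $D$ is Lipschitz and $|\partial_tn''|\le Ca^{3/2}k|\psi|$,
\[
\bigl|(D(\mu[n])-D(ae_3))\partial_tn''\bigr|\lesssim Ra^{3/2}k|\psi|+C_a.
\]
With \eqref{eq:L} this gives $|u[n]-u[n']|\lesssim a^{-1/2}k|\psi|+C_a$. The difference vanishes outside a time interval of length $2k^{-2}$, so
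\[
|u[n]-u[n']|_{L^2(0,T_*;L^2)}\lesssim a^{-1/2}+C_a/k.
\]
On the other hand, $|\nabla n''(T_*)|_{L^2}\ge\sqrt a$. In view of \eqref{eq:2d}, choosing first $a$ and then $k$ large proves Proposition \ref{prop:pulse} for $d=2$. \qed

\subsection{Superposition of Pulses}

\begin{proof}[Proof of Theorem \ref{th:blow}]
Take disjoint balls $\mathcal B_j\Subset\cO$, $j\ge1$, and $0<\varepsilon\le\min(1,T_*)$. Let $n_j$ be the pulse for $\mathcal B_j$ and $2^{-j}\varepsilon$, and put $n=\sum_jn_j$. On every $[0,t']$ with $t'<T_*$ the sum is finite, so Lemma \ref{lem:invert} applies. Let $m=Q\mu[n]$. Set $u=u[n]$ on $[0,T_*)$ and $u=0$ afterwards.

Formula \eqref{eq:u} is local and the supports are disjoint. So on $[0,T_*)$
\begin{equation}\label{eq:sum}
u=u[0]+\sum_j\bigl(u[n_j]-u[0]\bigr).
\end{equation}
The series converges in $L^2(\Omega;L^2(0,T_*;H^s))$, with norm at most $\varepsilon$. Also $\E|u[0](t)|_{H^1}^2\le C$. This proves (1). If $h=m_0=0$, then $u[0]=0$ and the pulses are deterministic, which proves the last assertion.

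On $\mathcal B_j$ we have $\mu[n]=\mu[n_j]$, which is continuous in $C^1$ up to time $T_*$. Hence, for every $j$,
\[
\liminf_{t\uparrow T_*}|\nabla\mu[n](t)|_{L^2}\ge2^j\varepsilon^{-1}-2W_T^*|\nabla h|_{L^2}.
\]
Since $|\nabla\mu|\le|\nabla m|+C|W||m|$, we get $|m(t)|_{H^1}\to\infty$. By It\^o's formula,
\begin{equation}\label{eq:L2}
d|m|_{L^2}^2+|m|_{H^1}^2\,dt\le\bigl(|u|_{L^2}^2+|h|_{L^2}^2\bigr)dt+2\langle m,h\rangle\,dW.
\end{equation}
By Lemma \ref{lem:mart}, $|m|_{L^2}$ therefore stays bounded on $[0,T_*)$ almost surely. This proves (2).

The field $u$ is a measurable function of the path of $W$. So the control of a solution as in (3) is the same function of that solution's Wiener process. Construct $m$ from this Wiener process. By Lemma \ref{lem:uniq}, the solution coincides with $m$ on $[0,T_*)$. Its paths are then not in $L^\infty(0,T;H^1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noopt}]
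Take $T_*=T$. A finite sum of the pulses $n_j$ is smooth and deterministic on $[0,T]$, and so defines a dissipative solution.

For (1), let $u_d$ be the field \eqref{eq:sum}. The fields of the partial sums converge to $u_d$ in $L^2(0,T;H^s)$, so the infimum is $0$. A solution of cost $0$ would have $\lambda=\delta_{u_d(t)}\,dt$ almost surely. This is excluded by Theorem \ref{th:blow}(3).

For (2), use the single pulses $m=n_j$. Then $u[n_j]\to0$ in $L^2(0,T;H^s)$ and $|n_j(T)|_{H^1}\to\infty$. By \eqref{eq:L2}, also $\int_0^T|n_j|_{H^1}^2\to0$. So the infimum is $0$. Every solution has positive cost, because $m(T)\in H^1$ and hence $\Psi(m(T))>0$ almost surely.
\end{proof}

\appendix

\section{Pathwise Uniqueness up to the Blow-up Time}\label{sec:app}

The following argument is standard; compare \cite{BGL}.

\begin{lemma}\label{lem:uniq}
Let $m$ and $\tilde m$ be solutions on $[0,t']$ with the same initial datum, field and Wiener process. If $\nabla m$ is almost surely bounded on $[0,t']\times\cO$, then $m=\tilde m$ almost surely.
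\end{lemma}

\begin{proof}
Let $z=\tilde m-m$ and apply It\^o's formula to $|z|_{L^2}^2$. The noise $z\times h$ is orthogonal to $z$, and the two correction terms cancel. The map $m\mapsto(1+|m|^2)m$ is monotone. Moreover,
\[
\tilde m\times(\Delta\tilde m+u)-m\times(\Delta m+u)=z\times(\Delta\tilde m+u)+m\times\Delta z.
\]
Integrating by parts, we find
\[
\frac12\frac d{dt}|z|_{L^2}^2+|\nabla z|_{L^2}^2\le-\sum_i\langle\partial_im\times\partial_iz,z\rangle\le|\nabla z|_{L^2}^2+C|\nabla m|_{L^\infty}^2|z|_{L^2}^2.
\]
Since $z(0)=0$, Gronwall's inequality gives $z=0$.
\end{proof}

\end{document}
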